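\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vf}{V_{\mathrm{fb}}}
\newcommand{\Vs}{V_{\mathrm{sch}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Feedback control of the learning rate\\ and the critical dimension of stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a learning rate that reacts to the realized trajectory can gain over the best schedule fixed in advance. The answer depends on the dimension, and the critical dimension is four. For the stochastic modified equation of a general, possibly non-convex objective, the optimal loss after $T$ iterations is $e^{-\Theta(T)}$, $e^{-\Theta(\sqrt T)}$, $\Theta(T^{-2})$ and $\Theta(1/(T\log T))$ in dimensions one to four, and $\Theta(1/T)$ in all higher dimensions. Schedules never improve on the order $1/T$. On quadratic objectives with many noisy directions at each scale of curvature, we prove that no feedback rule beats the best schedule by more than a vanishing fraction of the loss and the running time, uniformly in the horizon, the condition number and the initial point. Finally, on anisotropic quadratics, a scalar learning rate computed from past gradients can make the last iterate statistically efficient if and only if the dimension is at most four. The threshold and the last two results hold for discrete stochastic gradient descent with Gaussian noise and a sufficiently small maximal learning rate.
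\end{abstract}

\section{Introduction}

Consider minimizing $f:\R^d\to\R$ by stochastic gradient descent (SGD) with a variable learning rate,
\begin{equation}
x_{k+1}=x_k-u_k\big(\nabla f(x_k)+\xi_k\big),\qquad 0\le u_k\le\eta,
\label{eq:sgd}
\end{equation}
where $\xi_k$ is the gradient noise and $\eta$ is the largest allowed rate. A \emph{schedule} fixes the $u_k$ before the run. A \emph{feedback rule} chooses $u_k$ from what has happened so far. Feedback is usually motivated as a substitute for tuning. It has a second possible advantage, which no amount of tuning can supply: it can respond to the noise that actually occurred. The size of this advantage decides whether a perfectly tuned schedule is the right benchmark for adaptive methods.

\citet{lte} made the choice of $u_k$ a mathematical problem. They replaced~\eqref{eq:sgd} by a diffusion, the stochastic modified equation (SME), and asked for the control that minimizes the expected final loss. They solved this problem for a one-dimensional quadratic and non-random controls. Their policy is a function of the \emph{expected} loss, so in our terminology it is a schedule. Later solutions for richer models also optimize over schedules (Sec.~\ref{sec:related}).

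In this work we study the problem over all non-anticipating controls. We find the optimal rate of convergence for general objectives in every dimension (Thm.~\ref{thm:rates}). Feedback beats the classical $1/T$ rate exactly when $d\le4$. We then show that on high-dimensional quadratics even the constant factor gained by feedback tends to one, for each problem separately and uniformly in the length of the run (Thm.~\ref{thm:high}). This justifies the restriction to non-random controls in the regime where it is commonly made. Lastly, we show that the same threshold governs algorithms that know nothing about the objective (Thm.~\ref{thm:eff}).

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line. They never depend on the horizon, and in lower bounds they never depend on the control. We write $A\asymp B$ if $cB\le A\le CB$.

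\section{The Feedback Control Problem}

With time measured in iterations, the controlled SME of \citet{lte} reads
\begin{equation}
dX_t=-u_t\nabla f(X_t)\,dt-u_t\Sigma(X_t)^{1/2}dW_t,\qquad X_0=x_0,\quad 0\le u_t\le\eta,
\label{eq:sme}
\end{equation}
where $\Sigma$ is the covariance of the gradient noise. We treat it alongside the iteration~\eqref{eq:sgd}. Throughout, ``SGD'' means~\eqref{eq:sgd} with independent $\xi_k\sim\mathcal N(0,\Sigma)$ and constant $\Sigma$. In that case $T$ is an integer and $X_T$ stands for $x_T$.

\begin{definition}
A \emph{schedule} is a non-random measurable control. A \emph{feedback rule} for~\eqref{eq:sme} is a control that is progressively measurable for a filtration in which $W$ is a Brownian motion. For~\eqref{eq:sgd}, it chooses $u_k$ from $\xi_0,\dots,\xi_{k-1}$ and independent randomness. Both kinds of control may depend on $f,\Sigma,x_0$ and $T$. We denote by $\Vs(T)$ and $\Vf(T)$ the infimum of $\E f(X_T)-\min f$ over schedules and over feedback rules.
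\end{definition}

A feedback rule may know the exact loss and the location of the minimizer. Lower bounds on $\Vf$ therefore apply to every method that sets a scalar learning rate before drawing the next gradient.

\begin{theorem}\label{thm:rates}
Let $f\in C^2(\R^d)$ have an $L$-Lipschitz gradient, and suppose that for some $x^*$ and all $x$,
\[
f(x)-f(x^*)\ge c|x-x^*|^2,\qquad \langle\nabla f(x),x-x^*\rangle\ge c|x-x^*|^2-C .
\]
Let $\Sigma$ be Lipschitz with $cI\preceq\Sigma(x)\preceq CI$. Fix $x_0\ne x^*$ and $\eta>0$, and let $T\to\infty$.
\begin{enumerate}[(i)]
\item For the SME, $\Vs(T)\ge c/T$ in every dimension, while
\[
\Vf(T)=
\begin{cases}
e^{-\Theta(T)} & d=1,\\
e^{-\Theta(\sqrt T)} & d=2,\\
\Theta(T^{-2}) & d=3,\\
\Theta\big(1/(T\log T)\big) & d=4,\\
\Theta(1/T) & d\ge5 .
\end{cases}
\]
\item For SGD with $\eta L\le1/2$, the bound on $\Vs$ and the rates for $d\ge4$ are the same. For $d=3$ we have $cT^{-2}\le\Vf(T)\le T^{-2+o(1)}$. For $d\le2$, $\Vf(T)$ decays faster than every power of $T$.
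\end{enumerate}
In both cases, $T\,\Vf(T)\to0$ if and only if $d\le4$.
\end{theorem}

The proof is in Appendix~\ref{app:rates}. The objective may have saddle points and spurious local minima. They affect only the constants, which depend on $f,\Sigma,x_0$ and $\eta$.

\section{The Origin of the Critical Dimension}

\subsection{A Solvable Case}

Let $f(x)=|x|^2/2$, $\Sigma=I$ and $x_0\neq0$ in~\eqref{eq:sme}. In this subsection only, we remove the cap $\eta$ and require just that $u$ be locally square integrable. Put
\[
F_n(T)=\tfrac12\big(|x_0|^{-2}+T/n\big)^{-1}.
\]

\begin{proposition}\label{prop:iso}
\begin{enumerate}[(i)]
\item $\Vs(T)=F_d(T)$.
\item If $d\ge5$, then $\E f(X_\tau)\ge F_{d-4}(T)$ for every feedback rule and every stopping time with $\E\tau\le T$. If $d\ge6$, equality holds for $u_t=|X_t|^2/(d-4)$, stopped when $f(X_t)$ first equals $F_{d-4}(T)$.
\item If $d\ge3$, the rule $u_t=|X_t|^2/(d-2)$ gives $\E f(X_T)\le(d-2)/(2T)$.
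\end{enumerate}
\end{proposition}

\begin{proof}
Under a schedule, $m=\E|X|^2$ satisfies $\dot m=-2um+d\,u^2\ge-m^2/d$, with equality for $u=m/d$. This is the computation of \citet{lte}, and it gives (i).

Under feedback, put $Y=|X|^{-2}$ and $v=uY$. By It\^o's formula, for a scalar Brownian motion $B$,
\[
dY_t=\big(2v_t-(d-4)v_t^2\big)\,dt+2v_t\sqrt{Y_t}\,dB_t .
\]
For $d\ge5$ the drift is at most $1/(d-4)$. Localization and Fatou's lemma give $\E Y_\tau\le Y_0+T/(d-4)$, and Jensen's inequality gives the bound in (ii).

If $v=1/(d-4)$, then $Y/v^2$ is a squared Bessel process of dimension $d-4$. It avoids zero when $d\ge6$, so $X$ does not explode. By optional stopping, the time for $Y$ to reach $Y_0+T/(d-4)$ has mean $T$.

If $v=1/(d-2)$, then $Y/v^2$ is a squared Bessel process of dimension $d$. At time $T$ it stochastically dominates $T\chi^2_d$, and $\E[1/\chi_d^2]=1/(d-2)$ gives (iii).
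\end{proof}

Thus, under a budget on the expected running time, feedback is worth exactly four dimensions. Under a fixed, long deadline it is worth between two and four.

\subsection{A Scaling Argument}

The following heuristic explains the number four. It is not used in the proofs. At distance $r$ from the minimizer, a learning rate much larger than $r^2$ turns the iterate into a fast Brownian motion. For $d\ge3$, this motion hits the ball of radius $\eps<r$ with probability $(\eps/r)^{d-2}$, and a feedback rule can then stop. If the motion escapes, annealing brings it back to distance $r$ in about $r^{-2}$ iterations. Repeated attempts therefore reach accuracy $\eps$ in time
\[
r^{-2}(r/\eps)^{d-2}=\eps^{-2}(r/\eps)^{d-4},
\]
whereas plain annealing takes $\eps^{-2}$. The gamble pays for $d<4$ and loses for $d>4$. For $d=4$, all $\log(1/\eps)$ scales contribute equally.

\section{Consequences for Adaptive Algorithms}

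\subsection{High Dimensions}

For $d\ge5$, Thm.~\ref{thm:rates} leaves open a constant gain, which might grow with the condition number. It also says nothing about runs that end long before the flat directions converge. The next result covers both situations. The total dimension cannot be the relevant parameter, since one may add coordinates that carry negligible loss and noise. We count noisy directions at each scale of curvature instead.

\begin{definition}
A pair $(H,\Sigma)$ of positive definite matrices is \emph{$(D,\delta)$-spread} if the eigenvalues of $H$ can be partitioned into bands with two properties. Within a band, the largest eigenvalue is at most $1+\delta$ times the smallest. If $\Pi_b$ is the spectral projection onto band $b$, then $N_b=H^{1/2}\Pi_b\Sigma\Pi_bH^{1/2}$ satisfies $\tr N_b\ge D\|N_b\|$.
\end{definition}

The number of bands and the gaps between them are arbitrary, and $H$ and $\Sigma$ need not commute.

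\begin{theorem}\label{thm:high}
There is a universal constant $C$ with the following property. Let $f(x)=\frac12x^THx$, let $\Sigma$ be constant, and let $(H,\Sigma)$ be $(D,\delta)$-spread with $D\ge2$. Put $\eps=\delta+\sqrt{(\log D)/D}$. Then for the SME and all $x_0,\eta,T$,
\begin{equation}
\Vf(T)\ \ge\ (1-C\eps)\,\Vs\big((1+C\eps)T\big).
\label{eq:high}
\end{equation}
The same holds for SGD if $\eta\|H\|\le\delta$, with the horizon on the right rounded up.
\end{theorem}

The proof is in Appendix~\ref{app:high}. The difficulty is the uniformity. In a long run, arbitrarily favorable fluctuations do occur, and a controller can provoke them at each of an unbounded number of scales. A union bound over times or bands would make $D$ depend on the horizon or the condition number. We use instead a potential function that charges every attempt for the time it consumes.

The theorem applies to the power-law spectra used in the theory of scaling laws.

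\begin{corollary}\label{cor:power}
Consider infinitely many coordinates, with $H=\mathrm{diag}(\lambda_i)$, $\lambda_i=i^{-\alpha}$, $\Sigma=\sigma^2H$ and $\lambda_ix_{0,i}^2=i^{-1-\alpha\beta}$. Let $\alpha>1$, $\beta,\sigma>0$ and $\eta\le1/2$. Then $\Vf(T)/\Vs(T)\to1$ as $T\to\infty$, for the SME and for SGD.
\end{corollary}

\begin{remark}
The algorithm of \citet{lte} gives each coordinate its own learning rate. On a diagonal model this produces $d$ problems of dimension one. It therefore falls under the first case of Thm.~\ref{thm:rates}, and Thm.~\ref{thm:high} does not restrict it.
\end{remark}

\subsection{Rules That See Only Gradients}

The fast rates in Thm.~\ref{thm:rates} use the distance to $x^*$. A method that sees only noisy gradients is subject to the statistical $1/T$ barrier, and one can ask whether it attains the optimal constant.

Let $f(x)=\frac12(x-x^*)^TH(x-x^*)$. After $N$ steps of SGD, an observer who knows $H$ has the maximum likelihood estimate
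\[
\hat x_N=x^*-\frac1NH^{-1}\sum_{k<N}\xi_k .
\]
We call a sequence of rules, indexed by $N$, \emph{efficient} if $\sqrt N(x_N-\hat x_N)\to0$ in probability. The classical ways to attain this accuracy for $d>1$ are a matrix-valued learning rate and averaging of the iterates. Alg.~\ref{alg} uses a scalar rate, needs neither $H$ nor $\Sigma$, and returns its last iterate.

\begin{algorithm}[ht]
\caption{SGD with a steered last iterate}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, $\eta$, $N$
\STATE Set $n=N-\lfloor N(\log N)^{-1/8}\rfloor$ and $\eps_N=N^{-1/2}(\log N)^{-1/8}$
\STATE Take $n$ steps of~\eqref{eq:sgd} with $u_k=\eta$, and set $z=\frac1n\sum_{k<n}x_k$
\FOR{$k=n$ {\bfseries to} $N-1$}
\STATE Set $\varrho=|x_k-z|$
\STATE Set $u_k=0$ if $\varrho\le\eps_N$, and $u_k=\min\{\eta,\ \varrho^2\sqrt{\log(2+1/\varrho)}\}$ otherwise
\STATE Take one step of~\eqref{eq:sgd}
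\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eff}
Let $H$ and $\Sigma$ be positive definite.
\begin{enumerate}[(i)]
\item If $d\le4$ and $\eta\|H\|\le1/2$, then Alg.~\ref{alg} is efficient.
\item Let $d\ge5$, and suppose $H$ is not a multiple of the identity. There are $\eta_0,c>0$, depending only on $H$ and $\Sigma$, such that for $\eta\le\eta_0$ and all large $N$, every feedback rule satisfies
\[
\PP\big(\sqrt N|x_N-\hat x_N|\ge c\big)\ge c .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eff}. In practice one would simply output $z$. The purpose of (i) is to show that the dimension in (ii) is sharp. From dimension five on, no adaptation of a scalar learning rate reproduces averaging, even with full knowledge of the problem.

\section{Related Work}\label{sec:related}

Optimal learning rates were derived from deterministic order-parameter equations by \citet{saad}, and from the moment equations of the SME by \citet{lte}. \citet{pan} design schedules from the Hessian spectrum. \citet{bordelon} and \citet{fsl} find optimal schedules for power-law spectra. We borrow from the last two works the description of the loss through accumulated learning rate and a noise kernel $K$, and the capped schedule proportional to $K^{-1/2}$. All of these works optimize over schedules. Thm.~\ref{thm:high} and Cor.~\ref{cor:power} show, for additive noise, that this loses asymptotically nothing.

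\citet{highline} prove that a class of adaptive learning rates concentrates on deterministic curves in high dimension. Mean-field limits of Markov decision processes compare closed-loop and open-loop values on a fixed horizon \citep{gast}. Our bound covers every rule and is uniform in the horizon and the conditioning. A recent preprint studies the worst-case value of adaptive averaging weights and batch sizes \citep{minimax}, whereas we control the learning rate on a fixed instance. State-dependent noise levels have been used for global optimization by \citet{gao} and \citet{engquist}. There the noise is controlled separately from the drift. In~\eqref{eq:sme} one scalar multiplies both, and this coupling produces the threshold.

Adaptive scalar gains are efficient in dimension one \citep{lai}. In higher dimensions, efficiency has been obtained through matrix gains \citep{wei} or averaging \citep{polyak}. We are not aware of an earlier dimension threshold for scalar gains. The constant $d-2$ in Prop.~\ref{prop:iso} comes from the same identity as in the estimator of \citet{james}, whose relation to recurrence was found by \citet{brown}. The test functions for $d\ge3$ in Appendix~\ref{app:rates} are modeled on the singular solutions of $-\Delta\Phi=\Phi^2$, whose behavior changes in dimension four \citep{lions,gidas,aviles}.

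\section{Conclusion and Outlook}

Reacting to the realized noise improves the convergence rate of SGD in dimension at most four. Above that dimension the optimal rate is $1/T$. When every scale of a quadratic objective contains many noisy directions, the best schedule is nearly optimal among all feedback rules. In that regime an adaptive scalar learning rate can save tuning effort, but it cannot appreciably outperform perfect tuning.

Some questions remain. Our discrete-time results assume Gaussian noise, and we have not found the exact discrete rates for $d\le3$. Thm.~\ref{thm:high} assumes a quadratic objective with constant noise covariance, and we do not know whether its error term is optimal. Rules that inspect the current gradient before choosing the step, or that also control a momentum parameter, are not covered.

\appendix

\section{Proof of Thm.~\ref{thm:rates}}\label{app:rates}

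Translate so that $x^*=0$ and $f(0)=0$. Then $f(x)\asymp|x|^2$ and $H=\nabla^2f(0)\succ0$. Let $\Sigma_*=\Sigma(0)$. Given a target point $z$, which is $0$ unless stated otherwise, put
\[
y=\Sigma_*^{-1/2}(x-z),\qquad r=|y|,\qquad\theta=y/r,\qquad w=\log(1/r),\qquad\varrho=|x-z| .
\]
Test functions are differentiated with respect to $y$. The generator of~\eqref{eq:sme} at rate $u$ is
\[
\LL=u\,b\cdot\nabla+\tfrac12u^2\tr(a\nabla^2),\qquad b=-\Sigma_*^{-1/2}\nabla f(x),\quad a=\Sigma_*^{-1/2}\Sigma(x)\Sigma_*^{-1/2}.
\]
For $z=0$ we have $|b|\le Cr$ and $a=I+O(r)$. We use the identities $\Delta r^{-\alpha}=\alpha(\alpha+2-d)r^{-\alpha-2}$ and $\Delta w=(2-d)r^{-2}$. For $d=4$ we also use
\begin{equation}
\Delta\big(r^{-2}w^{-\gamma}\chi(\theta)\big)=r^{-4}w^{-\gamma}\Big(\Delta_S\chi-\frac{2\gamma}{w}\chi+\frac{\gamma(\gamma+1)}{w^2}\chi\Big),
\label{eq:lap4}
\end{equation}
where $\Delta_S$ is the Laplacian on the unit sphere.

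\subsection{Lower bounds}

\paragraph{Schedules.}
Let $m_t=\E|X_t|^2$. For the SME, $\dot m\ge-2Lum+cu^2\ge-L^2m^2/c$. For SGD,
\[
m_{k+1}\ge(1-Lu_k)^2m_k+cu_k^2\ge(1/m_k+L^2/c)^{-1}.
\]
In both cases $1/m_T\le1/m_0+CT$.

\paragraph{Feedback, $d\ge3$.}
Near the origin, set
\[
\Phi=r^{-1}+Aw\quad(d=3),\qquad\Phi=r^{-2}w^{-1}\quad(d=4),\qquad\Phi=r^{-2}\quad(d\ge5).
\]
Then $\frac12\Delta\Phi$ equals $-A/(2r^2)$, $-(1+o(1))\Phi^2$ and $-(d-4)\Phi^2$, respectively. Replacing $I$ by $a$ adds $O(r\|\nabla^2\Phi\|)$. This is $o(\Phi^2)$ for $d\ge4$. For $d=3$ it is $O(r^{-2}+A/r)$, which is absorbed for a large constant $A$ and small $r$. Extend $\Phi$ to a positive $C^2$ function on $\R^d\setminus\{0\}$ that is constant outside a ball. Then everywhere
\begin{equation}
r|\nabla\Phi|\le C\Phi,\qquad\tfrac12\tr(a\nabla^2\Phi)\le C-c\Phi^2 .
\label{eq:super}
\end{equation}
Hence $\LL\Phi\le Cu\Phi-c(u\Phi)^2+C\eta^2\le C$ for every $u\in[0,\eta]$. Apply It\^o's formula up to the entrance time of $\{r\le1/n\}$ and let $n\to\infty$. By Fatou's lemma, the SME avoids the origin and
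\begin{equation}
\E\Phi(X_T)\le\Phi(x_0)+CT .
\label{eq:growth}
\end{equation}

For SGD, split a step with rate $u>0$ into the move $x\mapsto x'=x-u\nabla f(x)$, followed by a standard Brownian motion in the coordinates $y$ for time $u^2$. The segment $[x,x']$ has length at most $uL|x|$ and stays at distance at least $|x|/2$ from the origin. So~\eqref{eq:super} gives $\Phi(x')\le e^{C_1u}\Phi(x)$. It also gives $\frac12\Delta\Phi\le C/u^2-(C_1/u)\Phi$. Therefore
\[
\E[\Phi(x_{k+1})\mid\text{past}]\le e^{-C_1u}\Phi(x')+C\le\Phi(x_k)+C,
\]
and~\eqref{eq:growth} holds again.

By Markov's inequality, $\Phi(X_T)\le CT$ with probability at least $1/2$. On that event $|X_T|^2$ is at least $cT^{-2}$, $c/(T\log T)$ or $c/T$ in the three cases.

\paragraph{Feedback for the SME, $d=2$.}
Take $\Phi=w-Ar$ near the origin, extended as above. For large $A$ and small $r$ we have $\LL\Phi\le Cu-u^2/r\le Cr$. Thus $\LL\Phi\le C_0\min(r,1)$ everywhere. Let $\Lambda=\sqrt{2C_0T}$ and $\Psi=2\Lambda-\Phi$, and let $\tau$ be the first time that $\Psi(X_t)=0$. Considering the regions $\Phi\le\Lambda$ and $\Phi>\Lambda$ separately gives, for large $T$ and before time $\tau$,
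\[
\LL\Psi\ge-C_0\Psi/\Lambda-C_0e^{-\Lambda}.
\]
It follows that
\[
2\Lambda\,\PP(\tau>T)\ge\E\Psi(X_{T\wedge\tau})\ge e^{-\Lambda/2}\Psi(x_0)-C_0Te^{-\Lambda}.
\]
On $\{\tau>T\}$ we have $|X_T|\ge ce^{-2\Lambda}$. So $\E f(X_T)\ge e^{-C\sqrt T}$.

\paragraph{Feedback for the SME, $d=1$.}
We have $\LL|x|^2\ge-2L\eta|x|^2$, so $\E|X_T|^2\ge e^{-2L\eta T}|x_0|^2$.

\subsection{Reaching a small ball}

We use stationary rules of the form $u(x)=\min\{\bar u,\vartheta(\varrho)\}$, for targets with $|z|\le1$. Each rule below is positive and locally Lipschitz away from $z$, and equals $\bar u$ outside a fixed ball. For SGD, $\LL\Phi$ now denotes the expected one-step increment of $\Phi$.

Let $\Gamma(x)=1+|x|^2$, and let $\tau_\eps$ be the entrance time of $\{r\le\eps\}$. For a sufficiently small constant $\bar u\le\eta$, the assumptions on $f$ give $\LL\Gamma^j\le C-c\Gamma^j$ for $j=1,2$. For quadratic $f$ with $\eta\|H\|\le1/2$, we may take $\bar u=\eta$. Fix $r_1>0$. Outside $\{r\le r_1\}$ the noise is uniformly non-degenerate, so from any bounded set the process enters $\{r\le r_1\}$ in unit time with probability bounded below. The standard Foster--Lyapunov estimates \citep{meyn,khas} then give
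\begin{equation}
\E_x\tau_{r_1}\le C\Gamma(x),\qquad\E_x[\Gamma(X_t)^2;\tau_\eps>t]\le e^{-ct}\Gamma(x)^2+C,
\label{eq:foster}
\end{equation}
uniformly in $z$ and $\eps$.

\begin{lemma}\label{lem:steer}
Fix $0<r_1<r_0$. Let $0<\eps<r_1$ and $\ell\ge1$. Suppose that $\Phi:\R^d\to[0,\ell]$ is measurable, is $C^2$ near $\{\eps\le r\le r_0\}$, and satisfies
\[
\LL\Phi\ge1\ \text{ on }\{\eps<r<r_0\},\qquad\inf_{r\le r_1}\Phi\ge1+\sup_{r\ge r_0}\Phi .
\]
Then $\E_x\tau_\eps\le C(\Gamma(x)+\ell)$. Moreover, for each $q>0$ there is $M$ such that
\begin{equation}
\E_x[\Gamma(X_t);\tau_\eps>t]\le q\,\Gamma(x)\qquad\text{for all $x$ and all }t\ge M\ell .
\label{eq:attempt}
\end{equation}
The constants $C$ and $M$ do not depend on $\eps$, $\ell$, $\Phi$ or $z$.
\end{lemma}

\begin{proof}
Start in $\{r\le r_1\}$. Let $\sigma$ be the exit time from $\{\eps<r<r_0\}$, and let $p$ be the probability that the exit is inward. Dynkin's formula gives
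\[
\Phi(x)+\E\sigma\le p\ell+\sup_{r\ge r_0}\Phi,\qquad\text{so}\qquad 1+\E\sigma\le p\ell .
\]
After an outward exit, wait for the return to $\{r\le r_1\}$. This completes one cycle. We have $\E\Gamma(X_\sigma)\le C(1+\E\sigma)$. For SGD this follows from $\Gamma(x_\sigma)\le\Gamma(x)+\sum_{k<\sigma}\Gamma(x_{k+1})$. By~\eqref{eq:foster}, the mean length of a cycle is therefore at most $C(1+\E\sigma)\le C\ell p$.

Each cycle ends inward with conditional probability at least $1/\ell$, and the probabilities that the first inward exit occurs in cycle $1,2,\dots$ sum to one. The cycles thus have total mean length at most $C\ell$. Adding $\E_x\tau_{r_1}$ proves the first claim. By the Cauchy--Schwarz and Markov inequalities and~\eqref{eq:foster}, the left side of~\eqref{eq:attempt} is at most
\[
e^{-ct/2}\Gamma(x)+C\big((\Gamma(x)+\ell)/t\big)^{1/2}\le\big(e^{-cM/2}+CM^{-1/2}\big)\Gamma(x).\qedhere
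\]
\end{proof}

\begin{lemma}\label{lem:sub}
In each of the following cases, the hypotheses of Lemma~\ref{lem:steer} hold for all small $\eps$, with fixed $r_0,r_1$ and with $\ell$ of the stated order. In (a)--(d) the target is $z=0$.
\begin{enumerate}[(a)]
\item SME, $d=1,2,3$, and $u\equiv\bar u$. Here $\ell\asymp1$, $\log(1/\eps)$ and $1/\eps$, respectively.
\item SGD, $d\le3$, and $\vartheta=\varrho^{1+\beta}$, where $\alpha>\max(d-2,0)$ and $\beta=\min(\alpha,1)/2$. Here $\ell\asymp\eps^{-\alpha}$.
\item Either process, $d\ge5$, and $\vartheta=\kappa\varrho^2$ with small $\kappa>0$. Here $\ell\asymp\eps^{-2}$.
\item Either process, $d=4$, and $\vartheta=\kappa\varrho^2\log(2+1/\varrho)$ with suitable $\kappa>0$. Here $\ell\asymp\eps^{-2}/\log(1/\eps)$.
\item SGD, $f$ quadratic, $d\le4$, $|z|\le\eps(\log(1/\eps))^{1/4}$, and $\vartheta=\varrho^2\sqrt{\log(2+1/\varrho)}$. Here $\ell\asymp\eps^{-2}/\sqrt{\log(1/\eps)}$.
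\end{enumerate}
\end{lemma}

\begin{proof}
We give a positive formula for $\Phi$ on $\{\eps/2\le r\le2r_0\}$, with $r_0$ small. We extend it by zero outward and by its maximum inward. It suffices to show $\LL\Phi\ge c$ on $\{\eps<r<r_0\}$. Both hypotheses then follow by taking $r_1$ small and multiplying $\Phi$ by a constant. We first compute with the differential generator.

In (a), take $\Phi=(2r_0-r)^2$, $w+Ar$ and $r^{-1}-Aw$ for $d=1,2,3$. Their half-Laplacians are $1$, $A/(2r)$ and $A/(2r^2)$. For large $A$ and small $r_0$, these dominate both the drift and the contribution of $a-I$.

In (b), take $\Phi=r^{-\alpha}$. The second-order term is at least $cr^{2\beta-\alpha}\ge c$. The drift term is $O(r^{1+\beta-\alpha})$, which is of lower order.

In (c), take $\Phi=\varrho^{-2}$. Then $\LL\Phi\ge c\kappa-C\kappa^2$.

In (d) put $\gamma=1$, and in (e) put $\gamma=1/2$ and $\kappa=1$. Let
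\[
\zeta=|z|,\qquad m(\theta)=\theta^T\Sigma_*\theta,\qquad B=\Sigma_*^{-1/2}H\Sigma_*^{1/2}.
\]
Then $u=\kappa mr^2w^\gamma(1+o(1))$ and $b=-By+o(r)+O(\zeta)$. Also $\zeta/r\le Cw^{1/4}$ on the annulus, because $rw^{1/4}$ is increasing for small $r$. Here and below, $o(1)$ refers to $r\to0$ and is uniform in $\eps$ and $z$. Take
\[
\Phi=r^{-2}w^{-\gamma}+r^{-2}w^{-2\gamma}\chi(\theta)+A\zeta r^{-3}w^{-2\gamma}=(1+o(1))\,r^{-2}w^{-\gamma}.
\]
The $O(\zeta)$ part of the drift, acting on the first two terms, contributes $O(\zeta/r)$. The Laplacian of the third term contributes at least $cA\zeta/r$, since $\Delta r^{-3}=3(5-d)r^{-5}$. The drift acting on the third term contributes $O((1+\zeta/r)w^{-\gamma})A\zeta/r=o(1)A\zeta/r$. For large $A$ and small $r_0$, these three contributions have a non-negative sum.

For $d=4$, formula~\eqref{eq:lap4} now gives
\[
\LL\Phi\ge m^2\Big(2\kappa\frac{\langle B\theta,\theta\rangle}{m}+\frac{\kappa^2}2\Delta_S\chi-\gamma\kappa^2w^{\gamma-1}\Big)+o(1),
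\]
where the contribution $O(rw)$ of $a-I$ is included in $o(1)$. Let $h$ be the spherical mean of $\langle B\theta,\theta\rangle/m$, and let $Q$ be the spherical mean of $\theta\theta^T/m$. The matrix $Q$ is positive definite. By reflection symmetry it commutes with $\Sigma_*$. Hence $h=\tr(BQ)=\tr(HQ)>0$.

Solving Poisson's equation on the sphere, choose a smooth $\chi$ so that the first two terms in the bracket sum to $2\kappa h$. In (d), the choice $\kappa=h$ makes the bracket equal to $h^2$. In (e), the bracket tends to $2h$. For $d\le3$ in (e), take $\chi=0$. The Laplacian of the first term then contributes $(4-d+o(1))m^2\sqrt w$, which dominates the bounded drift term.

It remains to pass to SGD in (b)--(e). In each case $u/r$ is bounded by a positive power of $r$, and $\|\nabla^j\Phi\|\le Cr^{-j}\Phi$ for $j\le3$. On the event $|\xi_k|\le(r/u)^{1/2}$, the step has length $o(r)$ and Taylor's theorem applies. On its complement, $\Phi\ge0$ and the expectation of the Taylor polynomial is smaller than every power of $r$. The expected increment is thus at least the differential generator minus
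\[
C\big((u/r)^3+u^2|b|^2/r^2\big)\Phi+o(1).
\]
This error is $o(r^{2\beta-\alpha})$ in (b) and $o(1)$ in (c)--(e).
\end{proof}

\subsection{Upper bounds}

The rule makes successive attempts to reach a small ball around the origin. At the first success it sets $u=0$ for the rest of the run. Suppose that each attempt is long enough for~\eqref{eq:attempt}. By the Markov property, the expectation of $\Gamma$ after $j$ attempts, on the event that all have failed, is at most $q^j\Gamma(x_0)$. Recall that $\Gamma\ge1$ and $f\le C\Gamma$.

For the SME with $d=1$, use the radius $e^{-T}$ and attempts of constant length. For $d=2$, use the radius $e^{-\sqrt T}$ and attempts of length $C\sqrt T$. With $q=1/2$, the expected losses are at most $e^{-cT}$ and $e^{-c\sqrt T}$.

In the remaining cases of Lemma~\ref{lem:sub}(a)--(d), an attempt of length $t$ can aim at a radius with $\eps^2\le C_q\,\rho(t)$. Here $\rho(t)$ is $t^{-2}$, $t^{-2/\alpha}$, $1/t$ and $1/(t\log t)$, respectively. Make $J=\lfloor\frac12\log_2T\rfloor$ attempts, of lengths $t_j=\lfloor2^{-j}T\rfloor$, and then stop. There is a constant $A_0$, independent of $q$, such that $\rho(t_j)\le A_0^j\rho(T)$. Hence
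\[
\E f(X_T)\le C_q\,\Gamma(x_0)\Big(\rho(T)\sum_{j=1}^Jq^{j-1}A_0^j+q^J\Big).
\]
For a small enough constant $q$, this is $O(\rho(T))$. In case (b), $\alpha$ may be taken arbitrarily close to $\max(d-2,0)$. This proves Thm.~\ref{thm:rates}.\qed

\section{Proof of Thm.~\ref{thm:high} and Cor.~\ref{cor:power}}\label{app:high}

\subsection{Passing between discrete and continuous time}

Let $f(x)=\frac12x^THx$ and $\eta\|H\|<1$, and write $\xi_k=\Sigma^{1/2}(W_{k+1}-W_k)$. For $t\in[k,k+1)$, set
\[
u_t=u_k,\qquad H_t=-u_k^{-1}\log(I-u_kH),\qquad M_t=(I-u_kH)^{-(k+1-t)},
\]
with $H_t=H$ if $u_k=0$. By variation of constants, the solution of
\begin{equation}
dX_t=-u_tH_tX_t\,dt-u_tM_t\Sigma^{1/2}dW_t
\label{eq:interp}
\end{equation}
agrees with SGD at integer times. The matrices $H_t$ and $M_t$ are functions of $H$, and
\[
H\preceq H_t\preceq\frac{H}{1-u_t\|H\|},\qquad I\preceq M_t\preceq\frac{I}{1-u_t\|H\|}.
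\]
The SME, for any $\eta$, is~\eqref{eq:interp} with $H_t=H$ and $M_t=I$.

Write $s_t=\int_0^tu_{t'}\,dt'$. Under a schedule, the SME satisfies
\begin{equation}
2\E f(X_T)=x_0^THe^{-2s_TH}x_0+\int_0^Tu_t^2\tr\big(He^{-2(s_T-s_t)H}\Sigma\big)dt .
\label{eq:open}
\end{equation}
Such a schedule gives an SGD schedule $u_k=\int_k^{k+1}u_t\,dt$. We have $u_k^2\le\int_k^{k+1}u_t^2\,dt$ and $0\le1-u_k\lambda\le e^{-u_k\lambda}$. So the SGD loss in the eigenspace of $\lambda$ is at most $e^{2\eta\lambda}$ times the SME loss there. It therefore suffices to prove~\eqref{eq:high} for the process~\eqref{eq:interp}, with the SME value $\Vs$ on the right.

\subsection{Band energies}

By enlarging $C$, we may assume that $\delta\le1/4$ and that $D$ exceeds a large absolute constant. Let $\lambda_b$ be $(1+\delta)/(1-\delta)$ times the smallest eigenvalue in band $b$. Put
\[
y_b=X^TH\Pi_bX,\qquad\nu_b=\tr N_b,
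\]
so that $\sum_by_b=2f(X)$. By It\^o's formula,
\begin{equation}
\text{drift of }y_b\ \ge\ -2u\lambda_by_b+u^2\nu_b,\qquad\frac{d\langle y_b\rangle}{dt}\le\frac{4u^2\|N_b\|}{(1-\delta)^2}\,y_b\le\frac8Du^2\nu_by_b .
\label{eq:band}
\end{equation}
For weights $w_b\ge0$, two applications of the Cauchy--Schwarz inequality give
\begin{equation}
\sum_{b,b'}w_bw_{b'}\frac{d\langle y_b,y_{b'}\rangle}{dt}\le\frac8Du^2\Big(\sum_bw_by_b\Big)\Big(\sum_bw_b\nu_b\Big).
\label{eq:qv}
\end{equation}
For $r\ge0$ define
\[
q_y(r)=\sum_by_be^{-2\lambda_br},\qquad K(r)=\sum_b\nu_be^{-2\lambda_br},
\]
and write $q$ for $q_y$ at the initial state. Set
\[
\gamma=\sqrt{\frac{8\log D}{D}},\qquad p=\frac{\gamma D}8,\qquad T'=\frac{p\,T}{(p-2)(1-\gamma)^2}.
\]
Then $T<T'\le(1+C\eps)T$. For a price of time $\mu>0$, let
\[
P(k)=\min_{0<v\le\eta}(vk+\mu/v),\qquad g(r)=P(K(r)).
\]
On $(0,\infty)$ the function $P$ is positive, increasing, concave and $C^1$. The minimum is attained at $v=\min\{\eta,\sqrt{\mu/k}\}$.

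The next lemma is the main step. Its interval $[S^-,S^+]$ may be arbitrarily long.

\begin{lemma}\label{lem:key}
Let $0\le S^-\le S^+<\infty$ and $\mu>0$. For every feedback rule, the event
\[
s_T\in[S^-,S^+],\qquad2f(X_T)<(1-\gamma)\Big(q(S^+)+\int_0^{S^-}g(r)\,dr-\mu T'\Big)
\]
has probability at most $e/D$.
\end{lemma}

\begin{proof}
\emph{The potential.} Let $\Theta$ be an auxiliary positive random variable with tail $\omega(z)=\PP(\Theta>z)=1/(1+z^p)$, and let $\mathsf E$ denote expectation over $\Theta$ alone. Put $\psi(z)=\mathsf E\min(z,\Theta)$, so that $\psi'=\omega$. Then
\begin{equation}
z\omega\le\psi\le z,\qquad z|\omega'|\le p\,\omega,\qquad\psi(\infty)=\frac{\pi/p}{\sin(\pi/p)}\ge1,\qquad\mathsf E\max(\Theta,1)^2\le\frac p{p-2}.
\label{eq:psi}
\end{equation}
For $0\le s\le S^+$ define
\[
U(y,s)=q_y(S^+-s)+\int_s^{S^+}g(S-s)\,\psi(z_S)\,dS,\qquad
z_S=\begin{cases}\infty&S<S^-,\\[2pt] |q_y'(S-s)|/g(S-s)&S\ge S^-.\end{cases}
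\]
This function is continuous. On each side of $s=S^-$ it is $C^2$ in $y$ and $C^1$ in $s$. It is non-decreasing in each $y_b$. By~\eqref{eq:psi},
\begin{equation}
U(y(0),0)\ge q(S^+)+\int_0^{S^-}g,\qquad U(y,s)\le q_y(0)=\sum_by_b\quad\text{for }s\ge S^- .
\label{eq:ends}
\end{equation}
In the rest of the proof, integrals run over $S\in[s,S^+]$, and $g,g',K'$ inside them are evaluated at $S-s$. Put $R=S^+-s$ and
\[
B_\Theta=K(R)+\int\mathbf 1\{\Theta>z_S\}|K'|\,dS,\qquad B=\mathsf EB_\Theta .
\]
Differentiating $U$ and using $z\omega\le\psi$ gives
\begin{equation}
\sum_b\nu_b\partial_bU=B,\qquad\sum_by_b\partial_bU\le U .
\label{eq:first}
\end{equation}

\emph{The effect of descent.} The operator $\mathcal D=\partial_s-2\sum_b\lambda_by_b\partial_b$ annihilates $q_y(S-s)$ and $q_y'(S-s)$. Also $\psi(z)-z\omega(z)=\mathsf E[\Theta;\Theta\le z]$. Hence
\begin{align*}
-\mathcal DU&=g(0)\psi(z_s)-\int|g'|\;\mathsf E[\Theta;\Theta\le z_S]\,dS\\
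&\le\mathsf E\Big[\Theta\Big(g(R)+\int\mathbf 1\{\Theta>z_S\}|g'|\,dS\Big)\Big]\ \le\ \mathsf E\big[\Theta P(B_\Theta)\big].
\end{align*}
The first inequality uses $\psi\le\mathsf E\Theta$ and $g(0)=g(R)+\int|g'|$. For the second, let
\[
j(r)=K(R)+\int_r^R\mathbf 1\{\Theta>z_{s+r'}\}|K'(r')|\,dr'.
\]
Since $j\le K$ and $P$ is concave, $|g'(r)|=P'(K(r))|K'(r)|\le P'(j(r))|K'(r)|$. Integrating over the set where the indicator equals one gives at most $P(j(0))-P(j(R))=P(B_\Theta)-g(R)$.

For $0<u\le\eta$, insert $v=(1-\gamma)u/\max(\Theta,1)$ in the definition of $P(B_\Theta)$. With~\eqref{eq:psi}, this yields
\begin{equation}
-u\,\mathcal DU\le(1-\gamma)u^2B+\mu',\qquad\mu'=\frac{p\,\mu}{(p-2)(1-\gamma)} .
\label{eq:descent}
\end{equation}
The inequality is trivial for $u=0$.

\emph{The effect of noise.} The Hessian of $U$ in $y$ is
\[
\int_{S\ge S^-}\frac{\omega'(z_S)}{g}\;\nabla_y|q_y'|\,\big(\nabla_y|q_y'|\big)^T\,dS .
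\]
By~\eqref{eq:qv} and~\eqref{eq:psi}, the second-order term in It\^o's formula is at least
\[
-\frac4Du^2\int_{S\ge S^-}z_S|\omega'(z_S)|\,|K'|\,dS\ \ge\ -\frac{4p}Du^2B=-\frac\gamma2u^2B .
\]
Let $Z_t=U(y(t),s_t)+\mu't$, stopped when $s_t$ first exceeds $S^+$. Combining the last bound with~\eqref{eq:band}, \eqref{eq:qv}, \eqref{eq:first} and~\eqref{eq:descent}, we obtain
\[
\text{drift of }Z\ \ge\ \frac\gamma2u^2B,\qquad\frac{d\langle Z\rangle}{dt}\le\frac8Du^2BZ=\frac\gamma pu^2BZ .
\]
If $Z_0=0$, the event in the lemma is empty. Otherwise $Z$ is positive, and It\^o's formula shows that $Z^{1-p}$ is a positive local supermartingale. By the maximal inequality and $\gamma p=\log D$,
\[
\PP\big(\inf_tZ_t\le(1-\gamma)Z_0\big)\le(1-\gamma)^{p-1}\le e/D .
\]
Outside this event, if $s_T\in[S^-,S^+]$, then~\eqref{eq:ends} gives
\[
2f(X_T)\ge Z_T-\mu'T\ge(1-\gamma)(Z_0-\mu T').
\]
The bound on $Z_0$ in~\eqref{eq:ends} completes the proof.
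\end{proof}

\subsection*{Proof of Thm.~\ref{thm:high}}

Define the schedule value of the band model,
\[
\mathcal V=\inf\Big\{q(s_{T'})+\int_0^{T'}u_t^2K(s_{T'}-s_t)\,dt\Big\},
\]
where the infimum is over schedules on $[0,T']$. The zero schedule shows $\mathcal V\le q(0)$. Let $\kappa=(1+\delta)/(1-\delta)$. Every eigenvalue in band $b$ is at least $\lambda_b/\kappa$. Inserting the stretched schedule $u_{t/\kappa}$ in~\eqref{eq:open} therefore gives
\begin{equation}
2\Vs(\kappa T')\le\kappa\mathcal V .
\label{eq:stretch}
\end{equation}
In particular, we may assume $\mathcal V>0$.

Since $q$ is continuous and decreasing, we can cover $[0,\eta T]$ by at most $2+1/\gamma$ subintervals $[S^-,S^+]$ of two kinds. Either $S^-=0$ and $q(S^+)\ge\mathcal V$, or $q(S^-)-q(S^+)\le\gamma\mathcal V$. For each interval we choose $\mu$ so that
\begin{equation}
q(S^+)+\int_0^{S^-}g-\mu T'\ge(1-2\gamma)\mathcal V .
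\label{eq:dual}
\end{equation}
If $S^-=0$, take $\mu=\gamma\mathcal V/T'$. If $S^->0$, let $v(r)=\min\{\eta,\sqrt{\mu/K(r)}\}$ and choose $\mu$ with $\int_0^{S^-}dr/v(r)=T'$. This is possible because the integral varies continuously from $\infty$ to $S^-/\eta<T'$. Consider the schedule of total mass $S^-$ that uses the rate $v(r)$ when mass $r$ remains. It lasts for time $T'$, and its noise term is
\[
\int_0^{S^-}vK=\int_0^{S^-}g-\mu T'.
\]
So $q(S^-)+\int_0^{S^-}g-\mu T'\ge\mathcal V$, and~\eqref{eq:dual} follows.

Every feedback rule has $s_T\in[0,\eta T]$. By Lemma~\ref{lem:key} and a union bound over the intervals,
\[
\PP\big(2f(X_T)<(1-3\gamma)\mathcal V\big)\le(2+1/\gamma)\,e/D\le C\gamma .
\]
Thus $2\E f(X_T)\ge(1-C\gamma)\mathcal V$. Since $\Vs$ is non-increasing, \eqref{eq:stretch} gives~\eqref{eq:high}.\qed

\subsection*{Proof of Cor.~\ref{cor:power}}

Fix a small $\delta$ and a large integer $D$, and let $\eps$ be as in Thm.~\ref{thm:high}. Choose $i_0$ so that $\eta\lambda_{i_0}\le\delta$ and the consecutive blocks of $2D$ indices after $i_0$ are admissible bands. Let $v(T)$ be the SME schedule value for the coordinates $i>i_0$.

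Apply the preceding proof to finitely many blocks. The other coordinates only enlarge the filtration and add loss. At a fixed horizon, the contribution of distant coordinates to~\eqref{eq:open} tends to zero uniformly over schedules. Letting the number of blocks grow, we get for both processes
\[
\Vf(T)\ge(1-C\eps)\,v\big((1+C\eps)T\big).
\]

The two kernels in~\eqref{eq:open} are now
\[
q(r)=\sum_i\lambda_ix_{0,i}^2e^{-2\lambda_ir}\asymp(1+r)^{-\beta},\qquad K(r)=\sigma^2\sum_i\lambda_i^2e^{-2\lambda_ir}\asymp(1+r)^{-2+1/\alpha}.
\]
We have $r|q'(r)|\le Cq(r/2)\le Aq(r)$, and likewise $r|K'(r)|\le AK(r)$, with $A=A(\alpha,\beta)$. Removing the largest eigenvalues preserves these inequalities. Compressing a schedule in time then gives $v(T)\le\kappa^Av(\kappa T)$ for all $\kappa\ge1$. Next, by Cauchy--Schwarz, the noise term in~\eqref{eq:open} is at least $(\int_0^{s_T}\sqrt K)^2/T$. Even after the first $i_0$ coordinates are removed, $q$ is positive and $\sqrt K$ is not integrable. Hence $Tv(T)\to\infty$.

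Finally, run a nearly optimal schedule for $v((1-\eps)T)$ on the full problem. The kernels of the first $i_0$ coordinates are bounded by a multiple of the remaining kernels, so their loss is at most $C(i_0)\,v((1-\eps)T)$. Use the constant rate $R/(\eps T)$ for the remaining time. This multiplies that loss by at most $e^{-2\lambda_{i_0}R}$, and it adds total noise $O(1/T)=o(v(T))$. For a large constant $R$ and all large $T$, we conclude that $\Vs(T)\le(1+C\eps)v(T)$, with $C$ independent of $\eps$. The same bound holds for SGD, since the factor $e^{2\eta\lambda_i}$ is at most $e^{2\delta}$ for $i>i_0$ and at most $e$ otherwise. Thus $\liminf\Vf/\Vs\ge1-C\eps$, and $\eps$ is arbitrary.\qed

\section{Proof of Thm.~\ref{thm:eff}}\label{app:eff}

By translation we may take $x^*=0$.

\paragraph{Part (i).}
We have $\E|x_n|^2\le C$. Summing the first $n$ steps, as in \citet{polyak}, gives
\[
z-\hat x_n=-\frac{H^{-1}(x_n-x_0)}{\eta n}.
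\]
Also $\E|\hat x_n-\hat x_N|^2\le C(1/n-1/N)=o(1/N)$. Hence $\sqrt N(z-\hat x_N)\to0$ in probability, and $\sqrt N|z|$ is bounded in probability.

Put $\eps=\|\Sigma\|^{-1/2}\eps_N$, so that $r\le\eps$ implies $\varrho\le\eps_N$. Since $\sqrt N\,\eps(\log(1/\eps))^{1/4}\to\infty$, the condition on $z$ in Lemma~\ref{lem:sub}(e) holds with probability tending to one. On that event, condition on the first $n$ steps and apply Lemma~\ref{lem:steer}. The second phase reaches $\{\varrho\le\eps_N\}$ in mean time at most
\[
C\big(\Gamma(x_n)+N(\log N)^{-1/4}\big).
\]
The expectation of this bound is $o(N-n)$. By Markov's inequality, $|x_N-z|\le\eps_N=o(N^{-1/2})$ with probability tending to one.

\paragraph{Part (ii).}
Use the interpolation~\eqref{eq:interp}. For $t\in[0,1]$ put
\[
\tilde W_t=W_{Nt}/\sqrt N,\qquad v_t=Nu_{Nt},\qquad Y_t=-H^{-1}\Sigma^{1/2}\tilde W_t,\qquad E_t=\Sigma^{-1/2}\big(\sqrt NX_{Nt}-Y_t\big).
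\]
Then $E_1=\sqrt N\,\Sigma^{-1/2}(x_N-\hat x_N)$, and $dE_t=\beta_t\,dt-G_t\,d\tilde W_t$, where
\[
|\beta|\le Cv(|E|+|Y|),\qquad G_t=\Sigma^{-1/2}\big(v_tM_{Nt}-H^{-1}\big)\Sigma^{1/2}.
\]
For $0<s\le1$, let $\Phi(e)=s^2/(s^2+|e|^2)$ and $\Psi=1-\Phi$. Direct differentiation shows that the drift of $\Phi(E_t)$ is at most
\begin{equation}
C(1+|Y|)\frac{v\Phi}s-\frac{\Phi^2}{s^2}\Big(\tr GG^T-4\|G\|^2\Psi\Big).
\label{eq:phi}
\end{equation}

Choose a large constant $v_0$ and a small $\eta_0$. If $v\ge v_0$, then $G=v(I+O(\eta_0)+O(1/v_0))$. Since $d\ge5$, the bracket in~\eqref{eq:phi} is then at least $v^2/2$. So~\eqref{eq:phi} is at most
\[
C(1+|Y|^2)-\frac{v_0^2\Phi^2}{4s^2}.
\]
If $v\le v_0$, then $M_{Nt}=I+O(1/N)$ and $\|G\|\le C$. Because $H^{-1}$ has two distinct eigenvalues, for large $N$ the matrix $G$ has an eigenvalue bounded away from zero. Thus $\tr GG^T\ge c$, and~\eqref{eq:phi} is at most
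\[
\frac{C(1+|Y|)}s-\frac{c\Phi^2}{s^2}+\frac{C\Psi}{s^2}.
\]

Now $\Phi^2\ge1-2\Psi$. In both cases, therefore, the drift of $\Psi(E_t)$ is at least
\[
\frac{c-C\Psi}{s^2}-\frac{C(1+|Y|^2)}s,
\]
with constants independent of $s$ and $N$. The stochastic integral is a martingale, because $\nabla\Psi$ is bounded and $v\le N\eta$. Since $\E|Y_t|^2\le C$, we can fix $s$ so small that
\[
\frac d{dt}\E\Psi(E_t)\ge\frac{c/2-C\,\E\Psi(E_t)}{s^2}.
\]
As $\Psi\ge0$, it follows that $\E\Psi(E_1)\ge c_1$ for some $c_1=c_1(H,\Sigma)>0$. Finally, $\Psi(e)\le\min(1,|e|^2/s^2)$, so $\PP\big(|E_1|^2\ge c_1s^2/2\big)\ge c_1/2$.\qed

\end{document}
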